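\documentclass[leqno, 12pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Proof size and modal depth in combined classical and intuitionistic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logics $L3$, $EL3^-$, $EL3$, $EL4$ and $EL5$ of Lewitzka \cite{lewE} are classical modal systems into which IPC embeds by $\varphi\mapsto\square\varphi$. In this article, we determine how far the embedding preserves the size of derivations. We axiomatize IPC by finitely many schemes and measure size by the number of distinct subformulas. The logics from $L3$ to $EL4$ shorten derivations of intuitionistic theorems by at most a constant factor, but they shorten some derivations from premises exponentially. Logic $EL5$ is exponentially stronger again and is polynomially equivalent to IPC with the substitution rule. For derivations without premises, its advantage is governed by modal depth: size $m$ and depth $d$ in $EL5$ yield size $m^{d+O(1)}$ in IPC, and the exponent is optimal up to a constant factor. An exponential gap between $EL4$ and $EL5$ persists, on epistemic formulas, when all intuitionistic theorems are axioms. Finally, we refute the conjecture of \cite{lewE} that S1+$\square$SP equals S3.
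\end{abstract}

\section{Introduction}

This paper starts from S. Lewitzka's way of combining classical logic with intuitionistic propositional logic IPC. His logic $L$ \cite{lewL} has intuitionistic and Lewis-style modal axioms, to which necessitation applies. It also has \textit{tertium non datur}, to which necessitation does not apply. The result is a classical logic in which $\square$ expresses intuitionistic truth. In \cite{lewE}, further modal axioms and a knowledge operator $K$ lead to a hierarchy $L3\subseteq EL3^-\subseteq EL3\subseteq EL4\subseteq EL5$. By [\cite{lewE}, Theorem 4.7] and [\cite{lewL}, Theorem 5.1], each member $\mathcal L$ of the hierarchy satisfies
\begin{equation}\label{emb}
\square\Phi\vdash_{\mathcal L}\square\chi\quad\Leftrightarrow\quad\Phi\vdash_{IPC}\chi
\end{equation}
for propositional $\Phi$ and $\chi$. The direction from left to right is proved by constructing a model, and it gives no bound on the intuitionistic derivation. We ask whether \eqref{emb} can be improved to a statement that turns short modal derivations into short intuitionistic ones.

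The question needs one convention. In \cite{lewE}, every theorem of IPC is an axiom, so that $\square\chi$ is obtained in one step whenever $\chi$ is intuitionistically valid. Except in the last two sections, we use the usual finite list of schemes instead. This does not change the logics. The \textit{size} of a derivation is the number of its distinct subformulas, so our calculi are extended (or circuit) Frege systems in the terminology of proof complexity. The \textit{depth} of a derivation is the greatest nesting of $\square$ in it. By an \textit{exponential} bound we mean $2^{N^{\Omega(1)}}$, where $N$ is the length of the formulas concerned.

The closest earlier work is due to Hrube\v s and Je\v r\'abek. Hrube\v s \cite{hruI, hruM} derived exponential lower bounds for intuitionistic and modal extended Frege systems from monotone circuit complexity. Je\v r\'abek \cite{jerSF} proved that the substitution rule gives an exponential speed-up over IPC, and that it gives at most a polynomial one over logics of bounded width and depth, such as S5. More recently, Akbar Tabatabai \cite{akb} obtained exponential speed-ups by passing from substructural logics to stronger logics. We know of no earlier study of proof size in Lewitzka's systems.

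We show that these systems occupy exactly two levels above IPC. The logics from $L3$ to $EL4$ are equally efficient on the consequences in \eqref{emb}. If $\Phi$ is empty, then \eqref{emb} holds for them with linear overhead in both directions (Theorem \ref{four}). If premises are allowed, then the overhead can be exponential, already for $L3$ (Theorem \ref{speed}). Logic $EL5$ is polynomially equivalent to IPC with substitution (Theorem \ref{sf}). Thus the logics from $L3$ to $EL4$ lie strictly inside Je\v r\'abek's gap, exponentially far from both ends.

Our main result measures that gap by modal depth. An $EL5$-derivation of $\square\chi$ without premises, of size $m$ and depth $d$, yields an IPC-derivation of $\chi$ of size $m^{d+O(1)}$ (Theorem \ref{depth}). The exponent cannot be improved beyond a constant factor. Indeed, for $k\ge4$ and $n\ge k^{16}$ we exhibit intuitionistic theorems $\chi_{n,k}$ of length $n^{O(1)}$ such that the least size of an $EL5$-derivation of $\square\chi_{n,k}$ of depth at most $d$ is
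\begin{equation*}
n^{\Theta(k/d)},\qquad\text{for all }3\le d\le k
\end{equation*}
(Theorem \ref{main}). In particular, although $EL5$ has the S5 axioms, its short derivations may need polynomially many nested boxes. None of these bounds depends on an unproved hypothesis.

Several of our tools are borrowed. The hard formulas are variants of Hrube\v s' clique--colouring formulas. We analyse them with a finite form of Kleene's slash, as in \cite{jerSF, jerI}, and we claim no improvement of the known lower bounds for IPC itself. The idea of letting a derivation select a failing substitution instance comes from the classical simulation of substitution by extension, due to Dowd and to Kraj\'\i\v cek and Pudl\'ak \cite{krapud}. The successive correction of truth values in Theorem \ref{depth} resembles Hilbert's $\varepsilon$-substitution method.

The last two sections concern the axiomatizations of \cite{lewE} as they stand. We separate $EL4$ from $EL5$ exponentially in that setting too (Theorem \ref{orig}), and we answer a question on S3 which arises in \cite{lewE} in connection with the choice of $L3$ (Theorem \ref{sp}).

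\section{Deductive systems}

Formulas are built from variables and $\bot$ by $\wedge$, $\vee$, $\rightarrow$, $\square$ and $K$. We write $Fm$ for the set of formulas and $Fm_0$ for the set of \textit{propositional} formulas, those without $\square$ and $K$. The symbols $\neg$, $\top$, $\leftrightarrow$ are the usual abbreviations, and $\square\Phi=\{\square\varphi\mid\varphi\in\Phi\}$. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

By (INT$_0$) we mean all instances in $Fm$ of the schemes
\begin{gather*}
\varphi\rightarrow(\psi\rightarrow\varphi),\qquad
(\varphi\rightarrow(\psi\rightarrow\chi))\rightarrow((\varphi\rightarrow\psi)\rightarrow(\varphi\rightarrow\chi)),\\
\varphi\wedge\psi\rightarrow\varphi,\qquad \varphi\wedge\psi\rightarrow\psi,\qquad \varphi\rightarrow(\psi\rightarrow\varphi\wedge\psi),\qquad\bot\rightarrow\varphi,\\
\varphi\rightarrow\varphi\vee\psi,\qquad\psi\rightarrow\varphi\vee\psi,\qquad
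(\varphi\rightarrow\chi)\rightarrow((\psi\rightarrow\chi)\rightarrow(\varphi\vee\psi\rightarrow\chi)).
\end{gather*}
Inspection of the list shows the following.

\medskip
\noindent $(\dagger)$ Each scheme has the form $\alpha_1\rightarrow(\cdots\rightarrow(\alpha_h\rightarrow\beta))$ with $h\le3$, where $\beta$ follows from $\alpha_1,\dots,\alpha_h$ by Modus Ponens and the truth tables of $\wedge,\vee,\bot$, applied to subformulas of the scheme.

\medskip
The modal and epistemic \textbf{Axiom Schemes} of \cite{lewE} are

\medskip
\noindent (A1) $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$\\
(A2) $\square\varphi\rightarrow\varphi$\\
(A3) $\square(\varphi\rightarrow\psi)\rightarrow\square(\square\varphi\rightarrow\square\psi)$\\
(A4) $\square\varphi\rightarrow\square\square\varphi$\\
(A5) $\neg\square\varphi\rightarrow\square\neg\square\varphi$\\
(A6) $K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi)$\\
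(A7) $\square\varphi\rightarrow\square K\varphi$\\
(A8) $K\varphi\rightarrow\neg\neg\varphi$

\medskip
\noindent and the \textbf{Theorem Scheme} (T) is $\varphi\vee\neg\varphi$. The rules are Modus Ponens MP and Axiom Necessitation AN, which gives $\square\alpha$ for an axiom $\alpha$. Instances of (T) are not axioms. All of the following systems have (T), MP and AN:
\begin{itemize}
\item $L3$ has the axioms (INT$_0$) and (A1)--(A3);
\item $EL3^-=L3+(A6)+(A7)$ and $EL3=EL3^-+(A8)$;\footnote{Scheme (A6) is absent from the displayed definition of $EL3^-$ in \cite{lewE}, but it is used there in Lemma 2.1 and in the definition of a model.}
\item $EL4=EL3+(A4)$ and $EL5=EL4+(A5)$;
\item $L5=L3+(A4)+(A5)$, as in \cite{lew5}.
\end{itemize}

A derivation is \textit{intuitionistic} if it uses only premises, (INT$_0$) and MP. It is \textit{classical} if it may also use (T). It is \textit{normal} if it uses only premises, (INT$_0$), (A6), MP and the rule ``From $\varphi$ infer $K\varphi$'', which may be applied to any line. An \textit{IPC-derivation} is an intuitionistic derivation within $Fm_0$. An \textit{SF-derivation} is like an IPC-derivation without premises, except that it may also pass from $\varphi$ to $\sigma\varphi$ for any propositional substitution $\sigma$.

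\begin{definition}
The size of a derivation is the number of distinct subformulas of its lines. The depth of a formula is the greatest nesting of $\square$ in it, and the depth of a derivation is the greatest depth of a line. Sets of premises are finite, all premises are listed as lines, and repeated lines are deleted.
\end{definition}

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. We use some standard facts without further mention. An instance of a fixed derivable scheme costs $O(1)$ new subformulas. Hence the usual line-by-line proofs of the Deduction Theorem and of Glivenko's Theorem increase size by a constant factor and preserve depth. The Deduction Theorem holds in the modal systems, since AN applies only to axioms, and several premises can be discharged at once as a conjunction. Substitution into a derivation of size $m$ produces at most $m$ subformulas besides those of the substituted formulas. Finally, if $\theta$ is $\square$-free, then $\sigma\theta\leftrightarrow\rho\theta$ has a normal derivation from the formulas $\sigma x\leftrightarrow\rho x$, for $x$ in $\theta$, with $O(1)$ steps for each subformula of $\theta$. That derivation is intuitionistic if $\theta\in Fm_0$.

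\begin{lemma}\label{box}
A normal derivation of $\varphi$ from $\Gamma$ of size $m$ and depth $d$ yields an $EL3^-$-derivation of $\square\varphi$ from $\square\Gamma$ of size $O(m)$ and depth at most $d+2$. An intuitionistic derivation yields such a derivation in $L3$.
\end{lemma}

\begin{proof}
Prefix every line with $\square$. Axioms are handled by AN and the rule for $K$ by (A7). For MP use the distribution law $\square(\varphi\rightarrow\psi)\rightarrow(\square\varphi\rightarrow\square\psi)$, which follows from (A3) and (A2).
\end{proof}

The next lemma is the finite form of Kleene's slash (cf. \cite{jerSF, jerI}). For a finite $\Sigma\subseteq Fm_0$ closed under subformulas, let $cl(\Sigma)$ be the closure under MP of the (INT$_0$)-axioms in $\Sigma$. Every member of $cl(\Sigma)$ has an IPC-derivation of size at most $|\Sigma|$.

\begin{lemma}\label{slash}
Let $\Sigma\subseteq Fm_0$ be finite and closed under subformulas.\\
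(a) Let $cl(\Sigma)\subseteq C\subseteq\Sigma$, with $C$ closed under MP, and let $P\subseteq C$ be a set of variables. Define $S\subseteq C$ as follows. The variables in $S$ are those in $P$, and $\bot\notin S$. A formula $\varphi*\psi$ is in $S$ iff it is in $C$ and the truth table of $*$ gives ``true'' on the statements $\varphi\in S$ and $\psi\in S$. Then $S$ is closed under MP and contains $cl(\Sigma)$.\\
(b) If $\varphi\vee\psi\in cl(\Sigma)$, then $\varphi\in cl(\Sigma)$ or $\psi\in cl(\Sigma)$.
\end{lemma}

\begin{proof}
(a) Closure under MP is immediate. Write an axiom in $\Sigma$ as in $(\dagger)$. If $\alpha_1,\dots,\alpha_j\in S$, then the remaining part $\alpha_{j+1}\rightarrow(\cdots\rightarrow\beta)$ is in $C$ by MP. So the axiom is in $S$ provided that $\alpha_1,\dots,\alpha_h\in S$ implies $\beta\in S$. Under this assumption $\beta\in C$, and $(\dagger)$ gives $\beta\in S$.\\
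(b) Apply (a) to $C=cl(\Sigma)$ and $P=\varnothing$. Then $S=C$.
\end{proof}

\section{Hard intuitionistic consequences}

From now on, $k\ge4$ and $n\ge k^{16}$. Let $V$ be the union of disjoint \textit{blocks} $V_1,\dots,V_k$ with $n$ vertices each. A \textit{pair} $vw$ is a set of two vertices from different blocks. A \textit{transversal} is a set with exactly one vertex in each block. A \textit{colouring} is any map $\kappa\colon V\rightarrow\{1,\dots,k-1\}$, and $c$ ranges over these $k-1$ colours.

\begin{definition}
The set $\Phi_{n,k}$ consists of the following formulas in variables $r_{vc}$, $y_{vw}$, $q_v$ and $z$:

\medskip
\noindent (P1) $\bigvee_c r_{vc}$, for each vertex $v$\\
(P2) $r_{vc}\wedge r_{wc}\rightarrow y_{vw}\vee z$, for each pair $vw$ and each colour $c$\\
(P3) $\neg\neg\bigvee_{v\in V_i}q_v$, for each $i$\\
(P4) $\neg(q_v\wedge q_w\wedge y_{vw})$, for each pair $vw$.

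\medskip
\noindent We put $\chi_{n,k}:=\bigwedge\Phi_{n,k}\rightarrow z$.
\end{definition}

Unless $z$ holds, (P1) and (P2) say that the variables $y_{vw}$ mark all monochromatic pairs of some colouring. Read classically, (P3) and (P4) say that some transversal has no marked pair. This contradicts the pigeonhole principle. The proof of that principle by Cook and Reckhow \cite{coorec} can be carried out intuitionistically:

\begin{lemma}\label{php}
For further variables $a_v$, the formula
\begin{equation*}
\Big(\bigwedge_i\bigvee_{v\in V_i}a_v\Big)\wedge\Big(\bigwedge_v\bigvee_c r_{vc}\Big)\rightarrow\bigvee_{vw,\,c}(a_v\wedge a_w\wedge r_{vc}\wedge r_{wc})
\end{equation*}
has an IPC-derivation of size $n^{O(1)}$.
\end{lemma}

\begin{proof}
For $j=k,\dots,2$, define formulas $h^j_{ic}$, where $i\le j$ and $c<j$, by
\begin{equation*}
h^k_{ic}:=\bigvee_{v\in V_i}(a_v\wedge r_{vc}),\qquad h^{j-1}_{ic}:=h^j_{ic}\vee(h^j_{i,j-1}\wedge h^j_{jc}).
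\end{equation*}
Together they have $n^{O(1)}$ subformulas. Let $A_j:=\bigwedge_i\bigvee_c h^j_{ic}$ and $Z_j:=\bigvee_{i<i',\,c}(h^j_{ic}\wedge h^j_{i'c})$.

For $j\ge3$ we derive $A_j\rightarrow A_{j-1}\vee Z_j$. For each $i<j$, we have $h^j_{ic}$ for some $c<j-1$, or else $h^j_{i,j-1}$. In the latter case, $\bigvee_c h^j_{jc}$ gives $Z_j$ or some $h^{j-1}_{ic}$. We also derive $Z_{j-1}\rightarrow Z_j$, since each of the four cases of $h^{j-1}_{ic}\wedge h^{j-1}_{i'c}$ gives a disjunct of $Z_j$. These are intuitionistic case distinctions of polynomial size. Starting with the trivial $A_2\rightarrow Z_2$, we obtain $A_k\rightarrow Z_k$. The assertion follows by distributivity.
\end{proof}

The combinatorial ingredient of our lower bounds is a monotone circuit bound for cliques. Bounds of the form $n^{\Omega(k)}$ are known, for wider ranges of $k$, from \cite{ckr, rezvin}. We include a proof of the version with blocks that we need. It follows Razborov's approximation method as presented in \cite{alobop}, with Rossman's use of Janson's inequality \cite{ros}.

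Janson's inequality \cite{jan} reads as follows. Let $U$ contain each element of a finite set independently with probability $p$, and let $\mathcal P$ be a non-empty family of non-empty subsets. Put $\mu=\sum_{P\in\mathcal P}p^{|P|}$ and $\Delta=\sum p^{|P\cup P'|}$, the sum being over all $(P,P')\in\mathcal P^2$ with $P\cap P'\neq\varnothing$, including $P=P'$. Then $U$ includes no member of $\mathcal P$ with probability at most $\exp(-\mu^2/2\Delta)$.

\begin{lemma}\label{horn}
Let $\Sigma\subseteq Fm_0$ be a set of $m$ formulas which is closed under subformulas and contains all $y_{vw}$. Let $\Gamma\subseteq\Sigma$ and $\delta\in\Sigma$. For a set $Y$ of pairs, let $C_Y$ be the closure of $\Gamma\cup\{y_{vw}\mid vw\in Y\}$ under MP. Suppose that\\
(a) $\delta\in C_Y$ whenever $Y$ is the set of monochromatic pairs of a colouring;\\
(b) $\delta\notin C_Y$ whenever $Y$ is the set of pairs not included in a given transversal.\\
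Then $m=\Omega(n^{k/10})$.
\end{lemma}

\begin{proof}
The set $C_Y$ is reached after $m$ rounds of MP, and each round has at most one application for each implication in $\Sigma$. So the condition $\delta\in C_Y$ is computed from $Y$ by a circuit with $N=O(m^2)$ gates, which are inputs, constants and binary $\wedge$, $\vee$. Exchange $\wedge$ with $\vee$ and $0$ with $1$. The new circuit accepts the complement of $Y$ iff $\delta\notin C_Y$. Thus it accepts every transversal, represented by the pairs inside it. It rejects every colouring, represented by its non-monochromatic pairs. We show that $N\ge n^{k/5}$.

Call a set \textit{small} if it is a proper subset of a transversal. There are at most $n^{2k}$ small sets. A family $\mathcal F$ of small sets \textit{accepts} a transversal $X$ if $X$ includes a member of $\mathcal F$. It \textit{accepts} a colouring $\kappa$ if $\kappa$ is injective on a member of $\mathcal F$. Probabilities refer to uniformly chosen $X$ and $\kappa$. Put $\varepsilon=\exp(-\sqrt n/4k^2)$. Our assumptions give $\sqrt n\ge12k^3\ln n$, so $\varepsilon\le n^{-3k}$.

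Call $\mathcal F$ \textit{closed} if it contains every small $Z$ such that
\begin{equation*}
\Pr[\kappa\text{ is injective on }Z\text{ and }\mathcal F\text{ does not accept }\kappa]\le\varepsilon.
\end{equation*}
A closed family contains all small supersets of its members, and the intersection of two closed families is closed. Any family can be made closed by adding sets $Z$ as above one at a time. This increases the probability of accepting $\kappa$ by at most $n^{2k}\varepsilon\le n^{-k}$.

\textit{Claim.} For each set $I$ of blocks, a closed family $\mathcal F$ has at most $n^{|I|/2}$ minimal members that meet exactly the blocks in $I$.

Suppose that the family $\mathcal A$ of these members is larger. Write $\mathcal A_Z=\{A\in\mathcal A\mid Z\subseteq A\}$, and choose a maximal $Z$ with $|\mathcal A_Z|\ge n^{-|Z|/2}|\mathcal A|$. Then $|\mathcal A_Z|>1$. Hence $Z$ is a proper subset of a minimal member, and $Z\notin\mathcal F$. By maximality, $|\mathcal A_{Z\cup W}|\le n^{-|W|/2}|\mathcal A_Z|$ for every $W$ disjoint from $Z$.

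Fix any injective colouring of $Z$. Since $|I|<k$, we can assign distinct colours, unused on $Z$, to the $h=|I|-|Z|$ blocks of $I$ that miss $Z$. Let $U$ be the set of vertices in these blocks that receive the colour assigned to their block. Apply Janson's inequality with $p=1/(k-1)$ and $\mathcal P=\{A\smallsetminus Z\mid A\in\mathcal A_Z\}$. We have $\mu=|\mathcal A_Z|p^h$ and
\begin{equation*}
\Delta\le\sum_{P\in\mathcal P}\ \sum_{\varnothing\ne W\subseteq P}|\mathcal A_{Z\cup W}|\,p^{2h-|W|}\le\mu^2\big((1+k/\sqrt n)^h-1\big)\le\frac{2k^2\mu^2}{\sqrt n}.
\end{equation*}
So, with conditional probability at least $1-\varepsilon$, some $A\smallsetminus Z$ is included in $U$, and then $\kappa$ is injective on $A$. As $\mathcal F$ is closed, $Z\in\mathcal F$. This contradiction proves the Claim. In particular, $X$ includes one of the members counted in the Claim with probability at most $n^{-|I|/2}$.

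Now attach a closed family to each gate. For the input $vw$ and the constants $0$ and $1$, close the families $\{vw\}$, $\varnothing$ and $\{\varnothing\}$. At a gate $\vee$, close the union of the two incoming families. Each of these steps loses no transversal and adds at most a fraction $n^{-k}$ of the colourings. At a gate $\wedge$, take the intersection $\mathcal F\cap\mathcal G$ of the incoming families. This adds no colouring. Suppose that $X$ is accepted by $\mathcal F$ and $\mathcal G$ but not by $\mathcal F\cap\mathcal G$. Then $X$ includes minimal members $A\in\mathcal F$ and $B\in\mathcal G$ whose union is not small, so one of them has at least $k/2$ elements. By the Claim, the gate loses at most a fraction $2^{k+1}n^{-k/4}$ of the transversals.

If the family at the output contains $\varnothing$, then it accepts every colouring, and so $Nn^{-k}\ge1$. Otherwise it accepts $X$ with probability at most $(1+n^{-1/2})^k-1\le1/2$, and so $N2^{k+1}n^{-k/4}\ge1/2$. Since $n\ge2^{32}$ and $k\ge4$, both cases give $N\ge n^{k/5}$.
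\end{proof}

\begin{theorem}\label{hard}
Every IPC-derivation of $z$ from $\Phi_{n,k}$, and every IPC-derivation of $\chi_{n,k}$ without premises, has size $\Omega(n^{k/10})$.
\end{theorem}

\begin{proof}
The second assertion follows from the first. Let $\Sigma$ be the set of subformulas of a derivation of $z$ from $\Phi_{n,k}$. Let $\Gamma$ consist of $cl(\Sigma)$, $\Phi_{n,k}$ and all subformulas of the formulas (P1). We verify the conditions of Lemma \ref{horn} for $\delta=\bot$.

(b) Given a transversal $X$, make $z$ and all $r_{vc}$ true. Make $q_v$ true iff $v\in X$, and $y_{vw}$ true iff $vw\in Y$. This classical valuation satisfies $C_Y$, so $\bot\notin C_Y$.

(a) Let $Y$ be the set of monochromatic pairs of $\kappa$, and suppose $\bot\notin C_Y$. Form the set $S$ of Lemma \ref{slash} from $C=C_Y$ and $P=\{r_{v,\kappa(v)}\mid v\in V\}\cup\{y_{vw}\mid vw\in Y\}$. The formulas (P1) are in $S$, because all their subformulas are in $C$. If the antecedent of a formula (P2) is in $S$, then its consequent is in $C$ and $y_{vw}\in P$. So the formulas (P2) are in $S$. Every negation $\neg\psi\in C$ is in $S$, since $\psi\in S$ would give $\bot\in C$. This covers (P3) and (P4). By Lemma \ref{slash}, all lines of the derivation are in $S$. But $z\notin P$, a contradiction.
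\end{proof}

\section{The embedding into the logics from $L3$ to $EL4$}

We first show that, in the absence of (A5), nested modalities do not help to derive the consequences in \eqref{emb}.

\begin{definition}
The flat axioms are the formulas $\square\alpha$, for $\alpha\in Fm_0$ in (INT$_0$), and the instances of (A1), (A2) and $\square(\varphi\rightarrow\psi)\rightarrow(\square\varphi\rightarrow\square\psi)$ with $\varphi,\psi\in Fm_0$. A flat derivation is a $K$-free classical derivation of depth at most $1$ which may also use flat axioms.
\end{definition}

A flat derivation of size $m$ yields an $L3$-derivation of size $O(m)$ and depth at most $2$. The proof of Lemma \ref{box} turns IPC-derivations into flat ones.

\begin{lemma}\label{flat}
Let $\Phi\cup\{\chi\}\subseteq Fm_0$. An $EL4$-derivation of $\square\chi$ from $\square\Phi$ of size $m$ yields a flat one of size $O(m)$.
\end{lemma}

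\begin{proof}
Let $\varphi^\circ$ result from $\varphi$ by erasing all $\square$ and $K$. We define translations $s$ and $t$ simultaneously. Both fix $\bot$ and commute with $\wedge$ and $\vee$, and $t$ also commutes with $\rightarrow$. The other clauses are
\begin{gather*}
t(x)=x,\qquad t(\square\varphi)=s(\varphi),\qquad t(K\varphi)=t(\varphi),\\
s(x)=\square x,\qquad s(\square\varphi)=s(K\varphi)=s(\varphi),\\
s(\varphi\rightarrow\psi)=(s(\varphi)\rightarrow s(\psi))\wedge t(\varphi\rightarrow\psi)\wedge\square(\varphi^\circ\rightarrow\psi^\circ).
\end{gather*}
For subformulas $\varphi$ and $\alpha$ of the given derivation, we construct flat derivations of

\medskip
\noindent (a) $s(\varphi)\rightarrow t(\varphi)\wedge\square\varphi^\circ$\\
(b) $\square\varphi\rightarrow s(\varphi)$, if $\varphi\in Fm_0$\\
(c) $s(\alpha)$, if $\alpha$ is an axiom of $EL4$.

\medskip
\noindent Each subformula will contribute $O(1)$ to the size.

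(a) We use induction on $\varphi$. Variables need (A2). Conjunctions and disjunctions need the boxed introduction axioms and distribution. The other cases are immediate from the definitions.

(b) We use induction again, noting that $t(\varphi)=\varphi^\circ=\varphi$. Variables are trivial. The case $\bot$ needs (A2), the case $\wedge$ needs the boxed elimination axioms, and the case $\vee$ needs (A1). From $\square(\varphi\rightarrow\psi)$ we get $\varphi\rightarrow\psi$ by (A2) and $\square\varphi\rightarrow\square\psi$ by distribution. The latter gives $s(\varphi)\rightarrow s(\psi)$ by (a) and the induction hypothesis.

(c) Write $\alpha$ as $\alpha_1\rightarrow(\cdots\rightarrow(\alpha_h\rightarrow\beta))$. We use the form $(\dagger)$ for (INT$_0$), $h=2$ for (A6) and (A8), and $h=1$ otherwise. Then $s(\beta)$ follows from $s(\alpha_1),\dots,s(\alpha_h)$. For (INT$_0$), (A6) and (A8), this holds because $s$ commutes with $\wedge,\vee,\bot$, ignores $K$ and respects MP. For (A1), (A2), (A4) and (A7), we have $s(\alpha_1)=s(\beta)$. For (A3), each of the three conjuncts of $s(\beta)$ is a conjunct of $s(\alpha_1)$.

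Next, $t(\alpha)$ is derivable. For (INT$_0$), (A6) and (A8), it is an instance of a fixed tautology. In the other cases $t(\alpha)=s(\alpha_1)\rightarrow t(\beta)$, which follows from the preceding paragraph and (a). Also $\square\alpha^\circ$ is derivable, since $\alpha^\circ$ is an instance of one of finitely many theorems of IPC.\footnote{The argument breaks down for (A5), since $t(\neg\square x\rightarrow\square\neg\square x)$ implies $\neg\square x\rightarrow\square\neg x$.}

Let $\gamma_j$ be the part of $\alpha$ that remains after removing $j$ antecedents. Under the assumptions $s(\alpha_1),\dots,s(\alpha_j)$, we obtain $t(\gamma_j)$ and $\square\gamma_j^\circ$ from (a), $t(\alpha)$ and $\square\alpha^\circ$. By downward induction on $j$, these assumptions give $s(\gamma_j)$. The case $j=0$ is (c).

Finally, apply $t$ to the given derivation. This preserves (T) and MP. Translations of axioms and of conclusions of AN are derivable by (c) and (a). Translations of premises follow from $\square\Phi$ by (b). The last line becomes $s(\chi)$, which gives $\square\chi$ by (a).
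\end{proof}

\begin{theorem}\label{four}
Let $\Phi\cup\{\chi\}\subseteq Fm_0$ and $\Phi\vdash_{IPC}\chi$. The least sizes of derivations of $\square\chi$ from $\square\Phi$ in $L3$, $EL3^-$, $EL3$ and $EL4$ agree up to a constant factor. If $\Phi=\varnothing$, then they also agree up to a constant factor with the least size of an IPC-derivation of $\chi$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{flat}, and one half of the second from Lemma \ref{box}. For the other half, let $\Sigma$ be the set of propositional subformulas of a flat derivation of $\square\chi$ without premises. Give the variables arbitrary truth values, and declare $\square\varphi$ true iff $\varphi\in cl(\Sigma)$. The boxed axioms and the distribution axioms in the derivation are true by the definition of $cl(\Sigma)$. The instances of (A1) are true by Lemma \ref{slash}(b). The instances of (A2) are true because $cl(\Sigma)$ consists of tautologies. So $\square\chi$ is true, that is, $\chi\in cl(\Sigma)$.
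\end{proof}

The restriction to $\Phi=\varnothing$ cannot be removed. By (A2) and (T), the doubly negated premises (P3) supply a transversal. By (A1), the premises (P1) supply a colouring. Logic $L3$ can compare the two directly.

\begin{theorem}\label{speed}
There is an $L3$-derivation of $\square z$ from $\square\Phi_{n,k}$ of size $n^{O(1)}$ and depth at most $2$, whereas IPC-derivations of $z$ from $\Phi_{n,k}$ have size $\Omega(n^{k/10})$.
\end{theorem}

\begin{proof}
We give a flat derivation. By (A1), the boxed formulas (P1) yield $\bigvee_c\square r_{vc}$. By (A2) and (T), the boxed formulas (P3) yield $\bigvee_{v\in V_i}q_v$. Substituting $q_v$ for $a_v$ and $\square r_{vc}$ for $r_{vc}$ in Lemma \ref{php}, we obtain
\begin{equation*}
\bigvee_{vw,\,c}(q_v\wedge q_w\wedge\square r_{vc}\wedge\square r_{wc}).
\end{equation*}
In each case, the boxed formula (P2) gives $\square y_{vw}\vee\square z$ by distribution and (A1). The first disjunct contradicts (P4), by (A2). Hence $\square z$. The lower bound is Theorem \ref{hard}.
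\end{proof}

\section{The embedding into $EL5$, substitution and modal depth}

In $EL5$, the axioms (A4) and (A5) make the truth value of $\square\varphi$ available inside the scope of $\square$. One additional level of boxes therefore suffices to select a failing member of a list of substitution instances.

\begin{lemma}\label{select}
Let $\theta_0,\dots,\theta_g$ be $\square$-free formulas. Suppose that $\theta_g$ has a derivation without premises and that each $\theta_{i-1}$, $1\le i\le g$, has a derivation from substitution instances of $\theta_i$. Suppose that these derivations are normal, $\square$-free and of size at most $M$. Then $\square\theta_0$ has an $EL5$-derivation of depth at most $g+2$ and size $(g+M)^{O(1)}$. If the given derivations are IPC-derivations, then this is an $L5$-derivation.
\end{lemma}

\begin{proof}
We define substitutions $\sigma_0,\dots,\sigma_g$, starting with the identity. Let $\tau_1\theta_i,\dots,\tau_N\theta_i$, where $N\le M$, be the premises in the derivation of $\theta_{i-1}$. Put $\rho_j:=\sigma_{i-1}\circ\tau_j$ and $\gamma_j:=\square\rho_j\theta_i$. For the variables $x$ of $\theta_i$, put
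\begin{equation*}
\sigma_i x:=\bigvee_{j\le N}(\gamma_1\wedge\dots\wedge\gamma_{j-1}\wedge\neg\gamma_j\wedge\rho_jx).
\end{equation*}
Other variables are left fixed. The values of $\sigma_i$ have depth at most $i$. They have $O(M^2)$ subformulas besides those of the values of $\sigma_{i-1}$. So all these substitutions together involve $O(gM^2)$ subformulas.

Fix $i$ and $j$. From the premises $\gamma_1,\dots,\gamma_{j-1},\neg\gamma_j$ we derive $\sigma_ix\leftrightarrow\rho_jx$ intuitionistically, for every $x$ in $\theta_i$. With the further premise $\sigma_i\theta_i$, we get a normal derivation of $\rho_j\theta_i$ of depth at most $i$. Lemma \ref{box} turns it into a derivation of $\gamma_j$ from
\begin{equation*}
\square\gamma_1,\ \dots,\ \square\gamma_{j-1},\ \square\neg\gamma_j,\ \square\sigma_i\theta_i.
\end{equation*}
By (A4), (A5) and the Deduction Theorem, we derive
\begin{equation*}
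\square\sigma_i\theta_i\wedge\gamma_1\wedge\dots\wedge\gamma_{j-1}\wedge\neg\gamma_j\rightarrow\gamma_j.
\end{equation*}
Using (T), we obtain $\square\sigma_i\theta_i\rightarrow\gamma_j$ successively for $j=1,\dots,N$.

Apply $\sigma_{i-1}$ and then Lemma \ref{box} to the given derivation of $\theta_{i-1}$. This derives $\square\sigma_{i-1}\theta_{i-1}$ from $\gamma_1,\dots,\gamma_N$. Hence
\begin{equation*}
\vdash\square\sigma_i\theta_i\rightarrow\square\sigma_{i-1}\theta_{i-1}.
\end{equation*}
Likewise, the derivation of $\theta_g$ yields $\vdash\square\sigma_g\theta_g$. Now $g$ applications of MP give $\square\theta_0$. All parts have size $(g+M)^{O(1)}$ and depth at most $g+2$. No axiom for $K$ is used if the given derivations are IPC-derivations.
\end{proof}

For the converse direction, we replace boxed formulas by variables. Let $\Phi\cup\{\chi\}\subseteq Fm_0$, and let $D$ be an $EL5$-derivation of $\square\chi$ from $\square\Phi$ of size $m$. List the subformulas of $D$ that begin with $\square$ as $\square\psi_1,\dots,\square\psi_l$, in order of non-decreasing depth. Note that $l<m$. Choose fresh variables $b_1,\dots,b_l$. The translation $\varphi\mapsto\varphi^*$ fixes variables and $\bot$, commutes with $\wedge,\vee,\rightarrow$, and satisfies $(K\varphi)^*=\varphi^*$ and $(\square\psi_i)^*=b_i$. Thus $b_j$ occurs in $\psi_i^*$ only if $\square\psi_j$ has smaller depth than $\square\psi_i$. Put
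\begin{align*}
H_0&:=\textstyle\bigwedge\Phi,& H_i&:=H_{i-1}\wedge(b_i\vee\neg b_i)\wedge(b_i\rightarrow\psi_i^*),\\
G_0&:=\chi,& G_i&:=G_{i-1}\vee(\neg b_i\wedge\psi_i^*).
\end{align*}

\begin{lemma}\label{key}
The formula $H_l\rightarrow G_l$ has an IPC-derivation of size $m^{O(1)}$.
\end{lemma}

\begin{proof}
We argue intuitionistically from $H_l$ and write $G$ for $G_l$. For each subformula $\square\psi$ of $D$, we may distinguish the cases $(\square\psi)^*$ and $\neg(\square\psi)^*$, and we have

\medskip
\noindent (i) $(\square\psi)^*\rightarrow\psi^*$\\
(ii) $\psi^*\rightarrow(\square\psi)^*\vee G$.

\medskip
We derive $\alpha^*\vee G$ for every axiom $\alpha$ among the subformulas of $D$. For (INT$_0$), (A6) and (A8), $\alpha^*$ is an instance of a fixed theorem of IPC. Each other axiom has the form $\alpha_1\rightarrow\beta$, where $\alpha_1^*$ is some $b_i$ or $\neg b_i$. By a case distinction, it suffices to derive $\beta^*\vee G$ from $\alpha_1^*$.
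\begin{itemize}
\item (A1): By (i) we have $\varphi^*\vee\psi^*$. Apply (ii) in both cases.
\item (A2): This is (i).
\item (A3): By (i) we have $\varphi^*\rightarrow\psi^*$. If $(\square\varphi)^*$ holds, then (i) and (ii) give $(\square\psi)^*\vee G$. By cases on $(\square\varphi)^*$, we obtain $(\square\varphi\rightarrow\square\psi)^*\vee G$. Apply (ii) again.
\item (A4), (A5): These are instances of (ii).
\item (A7): By (i) we have $\varphi^*$, which is $(K\varphi)^*$. Apply (ii).
\end{itemize}
By (ii), we also get $\lambda^*\vee G$ for each premise and each conclusion $\lambda$ of AN in $D$. Let $\Lambda$ be the conjunction of the translations of all axioms, premises and conclusions of AN among the lines of $D$. By distributivity, we have $\Lambda\vee G$. The translation of $D$ is a classical derivation of $(\square\chi)^*$ from the conjuncts of $\Lambda$. Glivenko's Theorem gives $\Lambda\rightarrow\neg\neg(\square\chi)^*$. A case distinction and (i) give $\Lambda\rightarrow\chi$. Hence $G$.
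\end{proof}

\begin{theorem}\label{sf}
Let $\Phi\cup\{\chi\}\subseteq Fm_0$ and $\Phi\vdash_{IPC}\chi$. The least sizes of derivations of $\square\chi$ from $\square\Phi$ in $L5$ and in $EL5$, and the least size of an SF-derivation of $\bigwedge\Phi\rightarrow\chi$, are bounded by fixed polynomials in each other.
\end{theorem}

\begin{proof}
Given an $EL5$-derivation, start with Lemma \ref{key}. The variable $b_i$ does not occur in $H_{i-1}$, $G_{i-1}$ or $\psi_i^*$. Substituting $\bot$ and $\top$ for $b_i$ in $H_i\rightarrow G_i$, we therefore obtain
\begin{equation*}
H_{i-1}\rightarrow G_{i-1}\vee\psi_i^*\qquad\text{and}\qquad H_{i-1}\wedge\psi_i^*\rightarrow G_{i-1}.
\end{equation*}
These give $H_{i-1}\rightarrow G_{i-1}$. The step costs $O(1)$ new subformulas, and $l$ steps lead to $\bigwedge\Phi\rightarrow\chi$.

Conversely, let $\varphi_0,\dots,\varphi_g$ be an SF-derivation of $\bigwedge\Phi\rightarrow\chi$ of size $m$, so that $g<m$. We may assume that each substitution used moves only variables of the line to which it is applied. Put $\theta_i:=\varphi_0\wedge\dots\wedge\varphi_{g-i}$. Then $\theta_g$ is an axiom. Each $\theta_{i-1}$ has an IPC-derivation of size $O(m)$ from $\theta_i$ and at most one further instance of $\theta_i$. Lemma \ref{select} gives an $L5$-derivation of $\square\theta_0$ of size $m^{O(1)}$. By Lemma \ref{box}, we obtain $\square\chi$ from $\square\theta_0$ and $\square\Phi$.
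\end{proof}

Unfolding the substitutions in this proof would produce $2^l$ copies of the derivation in Lemma \ref{key}. If there are no premises, then far fewer copies are needed.

\begin{theorem}\label{depth}
Let $\chi\in Fm_0$. If $\square\chi$ has an $EL5$-derivation without premises of size $m$ and depth $d$, then $\chi$ has an IPC-derivation of size $m^{d+O(1)}$.
\end{theorem}

\begin{proof}
We keep the above notation, with $\Phi=\varnothing$. Let $\sigma$ be a substitution that replaces each $b_i$ by $\top$ or $\bot$. Applying $\sigma$ to Lemma \ref{key} and simplifying, we get an IPC-derivation $E_\sigma$, of size $m^{O(1)}$, of
\begin{equation}\label{disj}
\chi\vee\bigvee\{\sigma\psi_i^*\mid\sigma b_i=\bot\}
\end{equation}
from the premises $\{\sigma\psi_i^*\mid\sigma b_i=\top\}$.

We define sets $\Sigma_0\subseteq\Sigma_1\subseteq\cdots$ and substitutions $\sigma_0,\sigma_1,\dots$ of this kind. Put $\Sigma_0=\varnothing$. Given $\Sigma_u$, define $\sigma_u$ by recursion on $i$:
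\begin{equation*}
\sigma_ub_i=\top\quad:\Leftrightarrow\quad\sigma_u\psi_i^*\in cl(\Sigma_u).
\end{equation*}
Let $\Sigma_{u+1}$ consist of $\Sigma_u$ and the subformulas of $E_{\sigma_u}$. The premises of $E_{\sigma_u}$ are in $cl(\Sigma_u)$, so its conclusion \eqref{disj} is in $cl(\Sigma_{u+1})$.

Suppose $\chi\notin cl(\Sigma_{u+1})$. By Lemma \ref{slash}(b), there is an $i$ with $\sigma_ub_i=\bot$ and $\sigma_u\psi_i^*\in cl(\Sigma_{u+1})$. It follows that $\sigma_{u+1}\neq\sigma_u$. Call the depth of $\square\psi_i$ the \textit{level} of $b_i$, and let $e$ be the least level at which the two substitutions differ. For each $b_i$ of level $e$, we have $\sigma_{u+1}\psi_i^*=\sigma_u\psi_i^*$. Since $cl(\Sigma_u)\subseteq cl(\Sigma_{u+1})$, no variable of level $e$ changes from $\top$ to $\bot$.

Consider the vector whose entries count the variables of levels $1,\dots,d$ that receive the value $\top$. We have shown that it increases strictly in the lexicographic order when we pass from $\sigma_u$ to $\sigma_{u+1}$. The vector has at most $(l+1)^d\le m^d$ possible values. Therefore $\chi\in cl(\Sigma_u)$ for some $u\le m^d$, and $|\Sigma_u|\le m^{d+O(1)}$.
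\end{proof}

By Theorem \ref{speed}, this bound fails for derivations with premises, even at depth $2$. We now show that it is sharp for derivations without premises.

\begin{theorem}\label{main}
Let $k\ge4$, $n\ge k^{16}$ and $3\le d\le k$. The least size of an $EL5$-derivation of $\square\chi_{n,k}$ without premises and of depth at most $d$ is $n^{\Theta(k/d)}$. The same holds for $L5$.
\end{theorem}

\begin{proof}
If there is such a derivation of size $m$, then Theorems \ref{depth} and \ref{hard} give $m^{d+O(1)}=\Omega(n^{k/10})$. Hence $m\ge n^{\Omega(k/d)}$.

For the upper bound, define for $0\le j\le k$
\begin{gather*}
B_j:=\bigwedge_{i\le j}\bigvee_{v\in V_i}a_v,\qquad Q_j:=\bigwedge_{i\le j}\bigwedge_{v\in V_i}(a_v\rightarrow q_v),\\
\eta_j:=\Big(\bigwedge\Phi_{n,k}\Big)\wedge B_j\rightarrow z\vee\neg Q_j.
\end{gather*}
The formula $\eta_k$ has an IPC-derivation of size $n^{O(1)}$. Indeed, under its antecedent, Lemma \ref{php} gives $a_v\wedge a_w\wedge r_{vc}\wedge r_{wc}$ for some $vw$ and $c$. By (P2), we have $z$ or $y_{vw}$. In the latter case, $Q_k$ contradicts (P4).

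Next, for $j<j'$, the formula $\eta_j$ has an IPC-derivation of size $n^{j'-j+O(1)}$ from instances of $\eta_{j'}$. For each choice of vertices $v_i\in V_i$, $j<i\le j'$, substitute $\top$ for the variables $a_{v_i}$ and $\bot$ for the other variables $a_v$ of these blocks. Under the antecedent of $\eta_j$, the resulting instance gives
\begin{equation*}
z\vee\neg(Q_j\wedge q_{v_{j+1}}\wedge\dots\wedge q_{v_{j'}}).
\end{equation*}
By distributivity, either $z$ holds or all these $n^{j'-j}$ negations hold. Now (P3) and the formulas $\neg(\psi\wedge q_v)$, $v\in V_i$, imply $\neg\psi$ intuitionistically. Using this for $i=j',\dots,j+1$, we reach $\neg Q_j$ in the second case.

Put $g=d-2$, and choose $0=j_0<j_1<\dots<j_g=k$ with differences at most $\lceil k/g\rceil\le3k/d+1$. Let $\theta_i:=\eta_{j_i}$ for $i\ge1$. Let $\theta_0:=\chi_{n,k}$, which follows from $\eta_0$ by a fixed scheme. Lemma \ref{select} applies with $M=n^{O(k/d)}$. It gives an $L5$-derivation of $\square\chi_{n,k}$ of depth at most $d$ and size $n^{O(k/d)}$.
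\end{proof}

\begin{corollary}\label{cons}
(a) The exponent in Theorem \ref{depth} cannot be replaced by a function that is $o(d)$.\\
(b) Let $n=k^{16}$. Then $\square\chi_{n,k}$ has $EL5$-derivations of polynomial size, and any polynomial-size family of such derivations has depth at least proportional to $k$. Its $EL4$-derivations, and its $EL5$-derivations of any fixed depth, have exponential size.\\
(c) As calculi for intuitionistic consequence via \eqref{emb}, $L3$ has an exponential speed-up over IPC, and $EL5$ has an exponential speed-up over $EL4$.
\end{corollary}

\begin{proof}
For (a), take $k=d$ in Theorems \ref{main} and \ref{hard}. For (b), use Theorems \ref{main}, \ref{four} and \ref{hard}. Item (c) follows from (b) and from Theorem \ref{speed} with $n=k^{16}$.
\end{proof}

\section{A lower bound for the original axiomatization}

The gap between $EL4$ and $EL5$ does not depend on our choice of (INT$_0$). In this section we allow, as in \cite{lewE}, the axioms (INT), that is, all substitution instances of theorems of IPC. Rule AN applies to all of them. The formulas $\square\chi_{n,k}$ then become trivial, but the knowledge operator supplies a replacement in the style of \cite{hruM}.

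Let $R$ be the conjunction of the formulas (P1) and of all formulas $r_{vc}\wedge r_{wc}\rightarrow Ky_{vw}$. Let $F$ be the conjunction of the formulas (P3) and (P4). We put
\begin{equation*}
\zeta_{n,k}:=R\rightarrow K\neg F.
\end{equation*}

\begin{theorem}\label{orig}
Let $k\ge4$ and $n\ge k^{16}$. With either (INT) or (INT$_0$) as the intuitionistic axioms, $\zeta_{n,k}$ is a theorem of $EL4$ and all its $EL4$-derivations have size $\Omega(n^{k/10})$, while it has an $EL5$-derivation of size $n^{O(1)}$.
\end{theorem}

\begin{proof}
For the upper bound it suffices to consider (INT$_0$). With $Q_j$ as before, put
\begin{equation*}
\theta_j:=R\wedge\Big(\bigwedge_{i\le j}\bigvee_{v\in V_i}Ka_v\Big)\rightarrow K\neg(F\wedge Q_j).
\end{equation*}
Under the antecedent of $\theta_k$, Lemma \ref{php} with $Ka_v$ in place of $a_v$ gives $Ka_v\wedge Ka_w\wedge Ky_{vw}$ for some pair $vw$. The formula $a_v\wedge a_w\wedge y_{vw}\rightarrow\neg(F\wedge Q_k)$ has a short IPC-derivation. By the rule for $K$ and (A6), we get a normal derivation of $\theta_k$.

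For $v\in V_j$, substitute $\top$ for $a_v$ and $\bot$ for the other $a_w$, $w\in V_j$, in $\theta_j$. Under the antecedent of $\theta_{j-1}$, this instance gives $K\neg(F\wedge Q_{j-1}\wedge q_v)$. Since $F$ contains (P3), these $n$ formulas together give $K\neg(F\wedge Q_{j-1})$. All these normal derivations have size $n^{O(1)}$. Lemma \ref{select} yields $\square\theta_0$ in $EL5$, and $\zeta_{n,k}$ follows by (A2). Unfolding the substitutions instead gives a normal derivation of $\theta_0$ without premises. By Lemma \ref{box} and (A2), $\zeta_{n,k}$ is therefore a theorem of $EL4$.

For the lower bound, let $D$ be an $EL4$-derivation of $\zeta_{n,k}$ that may use (INT). Let $\Sigma$ be the set of all $\varphi^\circ$, for subformulas $\varphi$ of $D$. Let $\Gamma$ be the set of classical tautologies in $\Sigma$. We verify the conditions of Lemma \ref{horn} for $\delta=\neg F$. Condition (b) holds because a transversal gives a classical valuation satisfying $F$ and $C_Y$.

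For (a), let $Y$ be the set of monochromatic pairs of $\kappa$. We define truth values $s(\varphi),t(\varphi)\in\{0,1\}$ for all $\varphi\in Fm$ by the clauses in the proof of Lemma \ref{flat}, with these changes:
\begin{itemize}
\item $s(x)=0$ for all variables $x$;
\item $t(r_{vc})=1$ iff $c=\kappa(v)$, and $t(x)=1$ for all other variables;
\item the third conjunct of $s(\varphi\rightarrow\psi)$ is ``$\varphi^\circ\rightarrow\psi^\circ$ is a classical tautology'';
\item $t(K\varphi)=1$ iff $t(\varphi)=1$ and $\varphi^\circ\notin\Sigma\smallsetminus C_Y$.
\end{itemize}
By induction, $s(\varphi)=1$ implies that $t(\varphi)=1$ and that $\varphi^\circ$ is a tautology. The case of $K$ uses $\Gamma\subseteq C_Y$. The instances of (A6) among the subformulas of $D$ have $t$-value $1$, since $C_Y$ is closed under MP. So do the instances of (A8), since $t(K\varphi)\le t(\varphi)$.

The argument for (c) in Lemma \ref{flat} now applies, with ``is a tautology'' in place of $\square$. It gives $s(\alpha)=1$ for all axioms (INT$_0$), and for all instances of (A1)--(A4) and (A6)--(A8) among the subformulas of $D$. As MP preserves the $s$-value $1$, all axioms (INT) have $s$-value $1$ as well. Hence every line of $D$ has $t$-value $1$. By the choice of $Y$, we have $t(R)=1$. So $t(K\neg F)=1$, and therefore $\neg F\in C_Y$.
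\end{proof}

\section{The systems S1+$\square$SP and S3}

This final section concerns the classical systems behind $L3$. Write $\varphi\equiv\psi$ for $\square(\varphi\rightarrow\psi)\wedge\square(\psi\rightarrow\varphi)$. The axioms of S1 are the instances of classical tautologies, (A2), and

\medskip
\noindent (A3') $\square(\varphi\rightarrow\psi)\rightarrow(\square(\psi\rightarrow\chi)\rightarrow\square(\varphi\rightarrow\chi))$.

\medskip
\noindent Its rules are MP, AN and the passage from a theorem $\varphi\equiv\psi$ to $\chi[x:=\varphi]\equiv\chi[x:=\psi]$. System S1+$\square$SP has in addition the theorems
\begin{equation*}
\square\big((\varphi\equiv\psi)\rightarrow(\chi[x:=\varphi]\equiv\chi[x:=\psi])\big).
\end{equation*}
It is contained in S3 \cite{lewS}, and equality is conjectured in [\cite{lewE}, Section 2]. The algebra below was used in \cite{lewS} to separate the weaker system S1+SP from S3. We observe that it also validates the boxed scheme.

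\begin{theorem}\label{sp}
Scheme (A3) is not derivable in S1+$\square$SP. Hence S1+$\square$SP is strictly weaker than S3.
\end{theorem}

\begin{proof}
Consider the Boolean algebra of subsets of $W=\{1,2\}$, with $\square W=\{1\}$, $\square\{2\}=\{2\}$ and $\square\{1\}=\square\varnothing=\varnothing$. Call a formula valid if its value contains $1$ under every assignment. Note that $1\in\square a$ iff $a=W$, and that $2\in\square a$ iff $a=\{2\}$.

Since $(a\rightarrow b)\cup(b\rightarrow c)=W$, the point $2$ never belongs to both $\square(a\rightarrow b)$ and $\square(b\rightarrow c)$. Together with transitivity of inclusion, this shows that (A3') always has value $W$. So do the other axioms of S1, and hence conclusions of AN are valid. The same observation shows that $a\equiv b$ is $\{1\}$ if $a=b$ and $\varnothing$ otherwise. Thus $(\varphi\equiv\psi)\rightarrow(\chi[x:=\varphi]\equiv\chi[x:=\psi])$ always has value $W$, and its necessitation is valid. The two remaining rules preserve validity. So all theorems of S1+$\square$SP are valid.

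For $a=\{2\}$ and $b=W$, however, we have $\square(a\rightarrow b)=\{1\}$ and $\square(\square a\rightarrow\square b)=\square\{1\}=\varnothing$. Hence (A3) is not valid.
\end{proof}

\end{document}
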